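# A Look-Back Randomized Greedy Algorithm for Sensor Scheduling with Long-Run Mean-Square Error Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy sensor scheduling for Kalman filtering is usually justified one time step at a time. We show that this can mislead: for an $m$-dimensional random walk, minimizing the mean-square error (MSE) exactly at every step can be $\Omega(\sqrt m)$ times worse in the long run than the best schedule. We propose a randomized greedy algorithm that instead scores a sensor by what it reveals about the whole past trajectory. It selects $k$ of $n$ scalar sensors in $\mathcal O(nm^2+m^3)$ operations per step, with no planning and no convex program. For time-invariant dynamics, a fixed network and a suitably bounded initial covariance, its long-run MSE is within a factor $\mathcal O(\kappa(1+\rho+\rho m/k))$ of the best schedule. Here $\rho$ is the one-step signal-to-noise ratio, and $\kappa$ is a resolvent constant that is finite for stable systems, equals $1$ for random walks and is at most $5$ for reversible diffusions. A bound of the same order holds against clairvoyant schedules when the measurement vectors are i.i.d. with an unknown Bernoulli or bounded log-concave law. For random walks, the ratio of the version that scans all sensors tends to $1$ as the process noise is scaled to zero.

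## I. Introduction

A fusion center that tracks a dynamical system through a large sensor network can usually query only a few sensors at each time step. Each choice changes the prior for all later steps. The quantity of interest is therefore the MSE that the filter sustains over time.

Most guarantees concern a single step or a fixed set of sensors. The $\log\det$ criterion was treated by convex relaxation in [2] and by submodularity in [3]. Hashemi, Ghasemi, Vikalo and Topcu [1] analyzed the sampling scheme of [4] for the MSE. They showed that it attains a curvature-dependent fraction of the best one-step reduction in MSE, starting from the prior that the algorithm itself has produced. Related reduction guarantees appear in [5]. For one step, the remaining error has been bounded by rounding a relaxation [6] and, in terms of the largest initial leverage, for the greedy algorithm [7]. The steady-state error of the best fixed set of sensors has no constant-factor approximation unless P = NP [8].

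Less is known about schedules. Le Ny, Feron and Dahleh [9] solve a convex program in continuous time and approach its value by arbitrarily fast switching. The discrete-time rounding in [10] has an error bound that degrades with the dimension. Ramakanth, Tripathi and Modiano [11] treat noiseless coordinate measurements of a random walk, with bounds that depend on the correlation between coordinates. Myopic rules are compared numerically with non-myopic ones in [11], [12], and [13] schedules for the $\log\det$ of the batch error. A recent survey [14] lists the gap between one-step guarantees and the steady-state error as open, and asks for a usable instance parameter that controls the latter.

In this paper, we provide such parameters for schedules that may change at every step. Under the assumptions of Section II, we prove the following.

- A randomized greedy algorithm with a *look-back* score approximates the optimal long-run MSE of a fixed network within $\mathcal O(\kappa(1+\rho+\rho m/k))$. For random walks and reversible diffusions with $\rho\le 1$ and $k\ge\rho m$, this is an absolute constant. It involves no condition number or mixing time, and it allows $k\ll m$.
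- For i.i.d. Bernoulli or bounded log-concave measurement vectors, a bound of the same order holds against schedules that know all future vectors. The algorithm does not know their law.
- For random walks, the ratio of the full-scan version tends to $1$ as the process noise is scaled to zero.
- The usual myopic rule loses $\Omega(\sqrt m)$ on instances where our factor is constant.

To our knowledge, these are the first dimension-free guarantees on the long-run MSE of a greedy scheduler with arbitrary measurement directions.

Section II states the problem, and Section III proves the inequality behind our results. Section IV gives the algorithm and its analysis. Section V contains the lower bounds, and Section VI concludes.

We write $[n]=\{1,\dots,n\}$, $\langle Z,Z'\rangle=\mathrm{Tr}(Z^\top Z')$ and, for $C\succeq0$, $\|Z\|_C^2=\mathrm{Tr}(Z^*CZ)$.

## II. System Model and Problem Formulation

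For $t\ge1$ and $j\in[n]$, let
$$x(t+1)=Ax(t)+w(t),\qquad y_j(t)=h_j(t)^\top x(t)+v_j(t),$$
where $x(t)\in\mathbb R^m$. The variables $x(1)\sim\mathcal N(0,\Sigma)$, $w(t)\sim\mathcal N(0,Q)$ and $v_j(t)\sim\mathcal N(0,1)$ are independent, and $\Sigma,Q\succ0$. Other measurement noise variances are absorbed into $h_j(t)$.

The matrices $H(t)$ with rows $h_j(t)^\top$ are i.i.d. over time and independent of the states and noises. The fusion center sees $H(t)$ at time $t$. We call the network *fixed* if $H(t)$ is deterministic, and *random* if its rows are i.i.d.

A schedule is a sequence of sets $S_t\subseteq[n]$ with $|S_t|=k$. With $F_t=\sum_{j\in S_t}h_j(t)h_j(t)^\top$, its filtered error covariance obeys
$$P_t=(P_{t|t-1}^{-1}+F_t)^{-1},\qquad P_{t+1|t}=AP_tA^\top+Q,\qquad P_{1|0}=\Sigma .$$
Define
$$\mathrm{MSE}_T=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{Tr}P_t,\qquad \mathrm{OPT}=\inf\ \liminf_{T\to\infty}\mathrm{MSE}_T .$$
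The infimum is over all schedules, including randomized ones that know every $H(t)$ in advance.

Let $B_0=(I-A)^\top Q^{-1}(I-A)$. We assume the following throughout.

- **(A1)** $h_j(t)^\top Qh_j(t)\le\rho$ for all $j$ and $t$. We set $\nu=\rho m/k$.
- **(A2)** $\Sigma\preceq\sum_{l=0}^{N-1}A^lQ(A^l)^\top$ for some integer $N\ge1$.
- **(A3)** $B_0+\mathbb E[H(t)^\top H(t)]\succ0$.

Assumption (A2) holds with $N=1$ if the state is known at time $0$. If $A=I$, it holds for every $\Sigma$ once $N$ is large. Assumption (A3) says that no nonzero vector fixed by $A$ is invisible to all sensors. In the noise model of [1], $\rho$ is the bound on the squared norms of the measurement vectors.

## III. Proposed Formulation Based on Looking Back

We first compare the system with a random walk that receives the free information $B_0$ at every step. The price is the following constant, a form of Ritt's resolvent condition (see [17]).

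**Definition 1.** The resolvent constant of the system is
$$\kappa=\sup_{|z|>1,\ 0\ne v\in\mathbb C^m}\frac{|z-1|^2\|v\|_{Q^{-1}}^2+|z|^2\|(I-A)v\|_{Q^{-1}}^2}{\|(zI-A)v\|_{Q^{-1}}^2}.$$

**Proposition 1.** *We have $\kappa\ge1$, with equality if $A=I$. The constant is finite if all eigenvalues of $A$ lie in the open unit disc, except possibly a semisimple eigenvalue at $1$. If $AQ=QA^\top$ and the eigenvalues of $A$ lie in $[0,1]$, then $\kappa\le5$.*

*Proof.* See Appendix I. ∎

We call the last class *reversible diffusions*. It contains sampled heat and consensus dynamics on every undirected graph with isotropic noise. From now on $\kappa<\infty$.

Given a schedule, define the auxiliary covariances
$$X_1^-=NQ,\qquad X_t=\big((X_t^-)^{-1}+B_0+F_t\big)^{-1},\qquad X_{t+1}^-=X_t+Q .$$

As in [9], we bound OPT from below by averaging the information over time. Let $\mathcal B$ be the convex set of matrices
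$$B=B_0+\mathbb E\sum_{j=1}^nz_j(H)h_jh_j^\top,\qquad z(H)\in[0,1]^n,\quad\sum_jz_j(H)\le k,$$
where $H$ is distributed as $H(t)$. For $B\succeq0$, let
$$\Phi(B)=\sup_U\Big\{2\,\mathrm{Tr}\,U_0-\sum_{\tau\ge0}\big(\|U_\tau\|_B^2+\|U_\tau-U_{\tau+1}\|_{Q^{-1}}^2\big)\Big\},\tag{1}$$
where $U$ ranges over finitely supported sequences of $m\times m$ matrices. Rescaling $U$ shows that
$$B'\succeq\lambda B,\ \ 0<\lambda\le1\quad\Longrightarrow\quad\Phi(B')\le\Phi(B)/\lambda .\tag{2}$$
Put $\Phi^*=\inf\{\Phi(B):B\in\mathcal B,\ B\succ0\}$. It is positive by (A1) and finite by (A3). This relaxation is used only in the analysis.

**Lemma 1.**

*(a) Every schedule satisfies $\mathrm{Tr}P_t\le\kappa\,\mathrm{Tr}X_t$.*

*(b) $\mathrm{OPT}\ge\Phi^*/2$. If $A=I$, then $\mathrm{OPT}\ge\Phi^*$.*

*(c) Let $A=I$, and let $\Pi_{r,T}$ be the covariance of $x(r)$ given $x(T+1)$ and the measurements selected up to time $T$. Every schedule satisfies $\liminf_T\frac1T\sum_{r\le T}\mathbb E\,\mathrm{Tr}\,\Pi_{r,T}\ge\Phi^*/2$.*

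*Proof.* See Appendix II. ∎

Next we define the look-back weights. For $1\le r\le t$, let
$$K_t=(X_t+Q)^{-1}X_t,\qquad L_{r,r}=I,\qquad L_{r,t+1}=K_tL_{r,t},\qquad \Lambda_t=\sum_{r=1}^tL_{r,t}L_{r,t}^\top .$$
Thus $\Lambda_1=I$ and $\Lambda_{t+1}=I+K_t\Lambda_tK_t^\top$. The matrix $K_t^\top$ is the smoother gain [15] of the auxiliary filter.

Fix a horizon $T$ and let $\theta=1+N/T$. For bookkeeping, set $X_{T+1}=0$, and write $\Delta_t=X_t^--X_t\succeq0$. Then
$$\sum_{t=1}^{T+1}\Delta_t=\theta TQ,\qquad\qquad\sum_{t=r+1}^{T+1}\|L_{r,t}\|_{\Delta_t}^2\le\mathrm{Tr}X_r .\tag{3}$$
The first sum telescopes. So does the second, because $X_t(X_t+Q)^{-1}X_t\preceq X_t$ gives $\|L_{r,t+1}\|^2_{X_{t+1}^-}\le\|L_{r,t}\|^2_{X_t}$.

Now fix $B\succ0$. The functional in (1) is continuous and strongly concave on square-summable sequences, so it has a maximizer $U$ there, with value $\Phi(B)$. Put $V_0=I$, $V_{\tau+1}=Q^{-1}(U_\tau-U_{\tau+1})$ and $G_*=\sum_\tau U_\tau U_\tau^\top$. Stationarity gives
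$$V_\tau-V_{\tau+1}=BU_\tau,\qquad\Phi(B)=c+q,\quad c=\langle B,G_*\rangle,\quad q=\sum_{\tau\ge1}\|V_\tau\|_Q^2 .\tag{4}$$
Define the bilinear form $\Psi_t(C,Y)=\sum_{r=1}^t\langle CU_{t-r},YL_{r,t}\rangle$. For $C\succeq0$ and symmetric $Y$, the Cauchy–Schwarz inequality gives
$$\Psi_t(C,Y)\le\sqrt{\langle C,G_*\rangle\,\langle C,Y\Lambda_tY\rangle}.\tag{5}$$

The sequence $U$ describes how the stationary design $B$ estimates a state from earlier measurements. A random walk is reversible, so the same sequence estimates a state from later measurements. Reading it in that direction relates the filtering error to what sensors reveal about the past.

**Theorem 1.** *Consider any realized schedule, any $B\succ0$, and any matrices with $X_t\preceq Y_t\preceq X_t^-$ for $t\le T$. Let*
$$W=\sum_{t=1}^T\mathrm{Tr}\,Y_t,\qquad D=\sum_{r=1}^T\Big(\mathrm{Tr}(Y_r-X_r)+\sum_{t=r+1}^{T+1}\|L_{r,t}\|_{\Delta_t}^2\Big).$$
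*Then $D\le W$ and*
$$W\le\sum_{t=1}^T\Psi_t(B,Y_t)+\sqrt{\theta Tq\,D}.\tag{6}$$

*Proof.* The bound $D\le W$ follows from (3). Set $Y_{T+1}=0$. For each $r$, telescoping and (4) give
$$\begin{aligned}\mathrm{Tr}\,Y_r&=\sum_{t=r}^T\big(\langle V_{t-r},Y_tL_{r,t}\rangle-\langle V_{t-r+1},Y_{t+1}L_{r,t+1}\rangle\big)\\&=\sum_{t=r}^T\langle BU_{t-r},Y_tL_{r,t}\rangle+\sum_{t=r}^T\langle V_{t-r+1},\,Y_tL_{r,t}-Y_{t+1}L_{r,t+1}\rangle .\end{aligned}$$
Summed over $r$, the first term is $\sum_t\Psi_t(B,Y_t)$.

For the second term, put $E_t=Y_t-X_t$ and $E_t'=X_{t+1}^--Y_{t+1}$, both positive semidefinite. Since $X_tL_{r,t}=X_{t+1}^-L_{r,t+1}$,
$$Y_tL_{r,t}-Y_{t+1}L_{r,t+1}=E_tL_{r,t}+E_t'L_{r,t+1}.$$
By Cauchy–Schwarz, the second term summed over $r$ is at most
$$\Big(\sum_{r\le t\le T}\|V_{t-r+1}\|^2_{E_t+E_t'}\Big)^{1/2}\Big(\sum_{r\le t\le T}\big(\|L_{r,t}\|^2_{E_t}+\|L_{r,t+1}\|^2_{E_t'}\big)\Big)^{1/2}.$$
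We have $E_{t-1}'+E_t=\Delta_t$ and $E_T'=\Delta_{T+1}$, so the last sum equals $D$. Also $\sum_t(E_t+E_t')\preceq\theta TQ$ by (3), so the first sum is at most $\theta Tq$. ∎

## IV. Look-Back Randomized Greedy Scheduling

By (5) and (6), the error is small whenever the available sensors have small values of $h^\top X\Lambda_tXh$. Algorithm 1 queries the sensors for which this value is largest.

---

**Algorithm 1:** Look-Back Randomized Greedy Scheduling

1. **Input:** $A$, $Q$, $N$, the budget $k$ and a sample size $s\in[n]$.
2. Initialize $X=NQ$ and $\Lambda=I$.
3. **For** $t=1,2,\dots$:
   1. Set $X\leftarrow(X^{-1}+B_0)^{-1}$ and $S_t=\emptyset$.
   2. **For** $i=1,\dots,k$:
      - Draw a candidate set $R\subseteq[n]\setminus S_t$.
      - Let $J\in R$ maximize $h_j(t)^\top X\Lambda Xh_j(t)$, with ties broken by index.
      - Add $J$ to $S_t$. With $h=h_J(t)$, set $X\leftarrow X-Xhh^\top X/(1+h^\top Xh)$.
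   3. Query $S_t$ and pass the readings to the Kalman filter.
   4. Set $K=(X+Q)^{-1}X$, then $\Lambda\leftarrow I+K\Lambda K^\top$ and $X\leftarrow X+Q$.

---

We use two ways of drawing $R$. In *uniform sampling*, $R$ is a uniformly random set of $s$ unselected sensors, or all of them if fewer remain. The case $s=n$ is the *full scan*. In *block sampling*, used for random networks, $s=\lfloor n/k\rfloor$ and $R=\{(i-1)s+1,\dots,is\}$.

A step costs $\mathcal O(ksm^2+m^3)$ operations. For $s=\lceil n/k\rceil$ this is $\mathcal O(nm^2+m^3)$, the order of the algorithm in [1] plus one covariance prediction.

*Remark 1:* Let $A=I$ and $\Sigma=NQ$. Then $XL_{r,t}$ is the conditional covariance of $x(t)$ and $x(r)$, so the score sums the squared covariances between the candidate reading and all states $x(r)$ with $r\le t$. The term $r=t$ is the numerator of the marginal gain in [1]. As in Wynn's method [16], the denominator is omitted. For a slowly drifting scalar state in equilibrium, the score is approximately $h^2X^3/(2Q)$, which is the Whittle index found in [9].

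### A. Performance Analysis of the Proposed Scheme

Let $X_{t,i-1}$ be the matrix $X$ just before pick $i$ of step $t$, so that $X_{t,k}=X_t$. Let $J_{t,i}$ be the chosen sensor and $h$ its vector. Define
$$G_{t,i}=X_{t,i-1}\Lambda_tX_{t,i-1},\qquad C_{t,i}=X_{t,i-1}^{-1}-(X_t^-)^{-1},\qquad a_{t,i}=h^\top G_{t,i}h,$$
$$d_{t,i}=\langle\Lambda_t,X_{t,i-1}-X_{t,i}\rangle,\qquad\omega_{t,i}=h^\top(X_{t,i-1}-X_{t,i})h .$$
Thus $C_{t,i}$ is $B_0$ plus the information of the first $i-1$ picks. With $\ell=h^\top X_{t,i-1}h$, we have $a_{t,i}=(1+\ell)d_{t,i}$ and $\omega_{t,i}=\ell^2/(1+\ell)$. Since $\sqrt{1+\ell}\le1+\ell/\sqrt{1+\ell}$,
$$\sqrt{a_{t,i}}\le(1+\sqrt{\omega_{t,i}})\sqrt{d_{t,i}} .\tag{7}$$

We need two lemmas. Lemma 2 bounds the scores of the chosen sensors, and Lemma 3 bounds the other scores in terms of them.

**Lemma 2.** *Let $\pi_i=2i/(k(k+1))$, $Y_t=\sum_{i=1}^k\pi_iX_{t,i-1}$ and $W=\sum_{t\le T}\mathrm{Tr}\,Y_t$. On every run, with sums over $t\le T$ and $i\le k$:*

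*(a) $\sum\pi_i\sqrt{\langle C_{t,i},G_{t,i}\rangle}\le\sqrt{2TW}$.*

*(b) $\sum\pi_i\sqrt{ka_{t,i}}\le2(1+\sqrt\nu)\sqrt{\theta TW}$.*

*(c) In a fixed network, $\sum k\pi_i\,g_{J_{t,i}}\sqrt{a_{t,i}}\le2(1+\sqrt\rho)\,\|g\|_2\sqrt{\theta TW}$ for every $g\in\mathbb R^n_{\ge0}$.*

*Proof.* See Appendix III. ∎

For a random network, let $\Gamma$ be the smallest constant such that, for all $G\succeq0$ and $s=\lfloor n/k\rfloor$,
$$\mathbb E\max_{j\le s}h_j^\top Gh_j\le\Gamma\Big(\mathbb E\max_{j\le s}\sqrt{h_j^\top Gh_j}\Big)^2 .$$

*Remark 2:* The maximum on the right is a seminorm $\varphi$ of $(h_1,\dots,h_s)$. Every seminorm of a vector of independent uniform signs satisfies $\mathbb E\varphi^2\le2(\mathbb E\varphi)^2$ [18]. Hence $\Gamma\le2$ for centered Bernoulli vectors and all their linear images. By Borell's lemma [19], the same inequality holds for every log-concave vector with another absolute constant. Hence $\Gamma=\mathcal O(1)$ for log-concave laws, including Gaussians of any covariance conditioned on (A1).

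**Lemma 3.** *Let $\mathbb E'$ denote expectation given everything the algorithm has examined before pick $(t,i)$.*

*(a) In a fixed network with uniform sampling, every sensor $j$ not yet selected in step $t$ satisfies*
$$\sqrt{h_j^\top G_{t,i}h_j}\le\mathbb E'\Big[\Big(1+\frac ns\mathbf 1\{J_{t,i}=j\}\Big)\sqrt{a_{t,i}}\Big].$$

*(b) In a random network with block sampling, every $B\in\mathcal B$ satisfies*
$$\sqrt{\langle B-B_0,G_{t,i}\rangle}\le\sqrt{3\Gamma}\;\mathbb E'\sqrt{ka_{t,i}} .$$

*Proof.* See Appendix IV. ∎

We can now state the main result.

**Theorem 2.** *Assume (A1)–(A3) and $\kappa<\infty$. Let $\chi=1$ if $A=I$, and $\chi=2\kappa$ otherwise. For every $T\ge1$, Algorithm 1 satisfies*
$$\mathrm{MSE}_T\le\Big(1+\frac NT\Big)\,\chi\,(1+\beta^2)\,\mathrm{OPT}\tag{8}$$
*in each of the following cases.*

*(a) The network is fixed, sampling is uniform, and*
$$\beta=\sqrt2+2(1+\sqrt\nu)+\frac{2n}{ks}(1+\sqrt\rho).$$
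*The last term can be omitted for the full scan.*

*(b) The network is random, block sampling is used, and*
$$\beta=\sqrt2+2\sqrt{3\Gamma}\,(1+\sqrt\nu).$$

*Proof.* Fix a positive definite $B\in\mathcal B$, and take $Y_t$ and $W$ from Lemma 2. Then $X_t\preceq Y_t\preceq X_t^-$, and $M=\mathbb EW$ is finite. We claim that
$$\mathbb E\sum_t\Psi_t(B,Y_t)=\mathbb E\sum_{t,i}\pi_i\Psi_t(B,X_{t,i-1})\le\beta\sqrt{\theta TcM}.\tag{9}$$

In case (a), write $B=B_0+\sum_jz_jh_jh_j^\top$ and $g_j=z_j\sqrt{h_j^\top G_*h_j}$. Since $z_j\le1$ and $\sum_jz_j\le k$, we have $\|g\|_2^2\le c$ and $\sum_jg_j\le\sqrt{kc}$.

At pick $(t,i)$, split $B$ into the terms of the unselected sensors and a remainder $B'$. Then $0\preceq B'\preceq B$ and $B'\preceq C_{t,i}$. Applying (5) to each part, and then Lemma 3(a),
$$\begin{aligned}\Psi_t(B,X_{t,i-1})&\le\sqrt{c\langle C_{t,i},G_{t,i}\rangle}+\sum_{j\text{ unselected}}g_j\sqrt{h_j^\top G_{t,i}h_j}\\&\le\sqrt{c\langle C_{t,i},G_{t,i}\rangle}+\sqrt c\;\mathbb E'\sqrt{ka_{t,i}}+\frac n{ks}\,\mathbb E'\big[k\,g_{J_{t,i}}\sqrt{a_{t,i}}\big].\end{aligned}$$
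For the full scan, no unselected score exceeds $a_{t,i}$, so the last term is not needed. Multiply by $\pi_i$, sum, and take expectations. Lemma 2 and $\mathbb E\sqrt W\le\sqrt M$ give (9).

In case (b), split $B=B_0+(B-B_0)$ and use $B_0\preceq C_{t,i}$. By (5) and Lemma 3(b),
$$\Psi_t(B,X_{t,i-1})\le\sqrt{c\langle C_{t,i},G_{t,i}\rangle}+\sqrt{3\Gamma c}\;\mathbb E'\sqrt{ka_{t,i}},$$
and (9) follows in the same way.

Theorem 1 and (9) now give $M\le(\beta\sqrt c+\sqrt q)\sqrt{\theta TM}$. Therefore
$$M\le\theta T(\beta\sqrt c+\sqrt q)^2\le\theta T(1+\beta^2)\Phi(B).$$
By Lemma 1(a), $T\cdot\mathrm{MSE}_T\le\kappa M$. Taking the infimum over $B$ and applying Lemma 1(b) proves (8). ∎

**Corollary 2.1.** *Under (A1)–(A3), consider a random walk or a reversible diffusion with $\rho\le1$ and $k\ge\rho m$. Let the network be fixed, with uniform sampling and $s\ge n/k$, or random with a centered Bernoulli or log-concave law, with block sampling. Then $\mathrm{MSE}_T$ is at most an absolute constant times OPT for all $T\ge N$.*

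In particular, this covers the Bernoulli model of [1] with $A=I$ and $k\ge m$, for every $n\ge k$.

The constants in (8) are not optimized. The next theorem shows that the loss disappears for slowly drifting random walks. It allows any bounded law of $H(t)$, including dependent rows.

**Theorem 3.** *Assume (A1)–(A3), let $A=I$, and use the full scan. Let $\bar H=\frac1n\mathbb E[H^\top H]$, and suppose that $h_j^\top\bar H^{-1}h_j\le\mu$ almost surely for all $j$. For every $\epsilon\in(0,1)$,*
$$\limsup_{T\to\infty}\mathrm{MSE}_T\le\big(p+\sqrt{p^2-p}\big)\,\mathrm{OPT},\qquad p=\frac{\big(1+2\sqrt{\mu\rho km/\epsilon}\big)^2}{1-\epsilon}.$$
*For a fixed network one may take $p=(1+2\sqrt{\rho km})^2$. In particular, for a given law of $H(t)$, the ratio tends to $1$ when $Q$ is scaled to zero.*

*Proof.* Here $B_0=0$, and $X_t$ is the Kalman covariance for the prior $NQ$. Fix a positive definite $B\in\mathcal B$, and let
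$$\widehat B_t=\sum_jz_j(H(t))\,h_j(t)h_j(t)^\top,\qquad c_t=\langle\widehat B_t,G_*\rangle .$$
Suppose that $\widehat B_t\preceq\zeta B$ almost surely. Then $\mathbb Ec_t=c$ and $c_t\le\zeta c$.

Apply Theorem 1 with $Y_t=X_t^-$. By the smoother recursion [15], the observation at time $t\ge r$ lowers the covariance of $x(r)$ by $L_{r,t}^\top\Delta_tL_{r,t}$. This includes the exact observation of $x(T+1)$. With $D_t=\langle\Lambda_t,\Delta_t\rangle=\sum_id_{t,i}$, it follows that
$$\sum_{t\le T}D_t\le D=W-\sum_{r\le T}\mathrm{Tr}\,\Pi_{r,T}.\tag{10}$$

Let $\xi_t=\rho\,\mathrm{Tr}(Q^{-1}\Delta_t)$. By (A1), $h_j(t)^\top\Delta_th_j(t)\le\xi_t$ for all $j$. By (3), $\sum_t\xi_t\le\theta T\rho m$.

Consider the $k$ sensors with the largest scores at the start of step $t$. Order them so that the $i$th is still available at pick $i$, by placing each one that is selected at the position of its pick. Let $h$ be the $i$th vector and $E=X_t^--X_{t,i-1}$, so that $0\preceq E\preceq\Delta_t$. The greedy choice, Cauchy–Schwarz and (7) give
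$$\begin{aligned}\|X_t^-h\|_{\Lambda_t}&\le\|X_{t,i-1}h\|_{\Lambda_t}+\|Eh\|_{\Lambda_t}\\&\le\sqrt{a_{t,i}}+\sqrt{\langle\Lambda_t,E\rangle\,h^\top Eh}\ \le\ (1+\sqrt{\xi_t})\sqrt{d_{t,i}}+\sqrt{\xi_tD_t}.\end{aligned}$$
The sum of these $k$ initial scores is at least $\langle\widehat B_t,G_{t,1}\rangle$. Minkowski's inequality over $i$ therefore yields
$$\sqrt{\langle\widehat B_t,G_{t,1}\rangle}\le(1+2\sqrt{k\xi_t})\sqrt{D_t}.$$

The matrices $X_t^-$ and $L_{r,t}$ are independent of $H(t)$, so $\mathbb E\Psi_t(B,X_t^-)=\mathbb E\Psi_t(\widehat B_t,X_t^-)$. Put $b=1+2\sqrt{\zeta\rho km}$. By (5), Cauchy–Schwarz and Minkowski,
$$\mathbb E\sum_t\Psi_t(B,X_t^-)\le\Big(\mathbb E\sum_tc_t(1+2\sqrt{k\xi_t})^2\Big)^{1/2}\sqrt{\mathbb ED}\le b\sqrt{\theta Tc\,\mathbb ED}.$$
Since $(b\sqrt c+\sqrt q)^2\le2b^2\Phi(B)$, inequality (6) gives
$$(\mathbb EW)^2\le2b^2\theta T\,\Phi(B)\,\mathbb ED .$$
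Hence $u=\limsup_T\mathbb EW/(T\Phi^*)$ is finite. By (10) and Lemma 1(c), $u^2\le p'(2u-1)$, where $p'=b^2\Phi(B)/\Phi^*\ge1$. Thus $u\le p'+\sqrt{p'^2-p'}$. By Lemma 1(a) and (b), $\limsup_T\mathrm{MSE}_T\le u\cdot\mathrm{OPT}$.

For a fixed network, take $\zeta=1$ and let $\Phi(B)\downarrow\Phi^*$. In general, first replace $z_j$ by $(1-\epsilon)z_j+\epsilon k/n$. By (2), this multiplies $\Phi(B)$ by at most $1/(1-\epsilon)$. It also ensures $\widehat B_t\preceq k\mu\bar H\preceq(\mu/\epsilon)B$, so $\zeta=\mu/\epsilon$ is admissible.

Finally, scaling $Q$ scales $\rho$ and leaves $\mu$ unchanged. Let $\rho\to0$ and then $\epsilon\to0$. ∎

## V. Comparison with Myopic Scheduling

We compare the two approaches analytically. A schedule is *myopic* if each $S_t$ either minimizes $\mathrm{Tr}P_t$ given $P_{t|t-1}$, or is built by the classical greedy algorithm for that objective. The first kind is the benchmark used in [1].

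**Theorem 4.** *Let $m\ge2$, $k\ge1$ and $0<\rho\le\min\{k/(m-1),(m-1)/k\}$. There is a fixed network satisfying (A1)–(A3), with $A=Q=\Sigma=I$, on which every myopic schedule has*
$$\liminf_{T\to\infty}\mathrm{MSE}_T\ge\tfrac14\sqrt{m-1}\;\mathrm{OPT}.$$

*Proof.* Let $m'=m-1$ and $0<\delta\le\rho$. Take $k$ copies of the weak sensor $\sqrt\delta\,e_1$, and $k$ copies of $\sqrt\rho\,e_j$ for each $j\ge2$. Then $P_t$ is diagonal, with entries $p_j(t)$.

By Jensen's inequality, $I_t=\sum_{j\ge2}1/p_j(t)$ satisfies
$$I_t\le\frac{I_{t-1}}{1+I_{t-1}/m'}+k\rho .$$
The right side is increasing and concave in $I_{t-1}$. Its unique positive fixed point is smaller than $k\rho+\sqrt{k\rho m'}\le2\sqrt{k\rho m'}$. So for every large $t$, some $j\ge2$ has $p_j(t)\ge\frac12\sqrt{m'/(k\rho)}$. Using $\rho m'\le k$, one more measurement of that coordinate would gain
$$\frac{\rho p_j^2}{1+\rho p_j}\ge\gamma:=\frac{m'}{6k}.$$

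If a myopic schedule uses a weak sensor at such a time, a sensor for coordinate $j$ remains unused. The last weak measurement must then gain at least $\gamma$. For an exact minimizer this follows by exchanging the two sensors. For the greedy algorithm it follows because gains on a coordinate only decrease during a step. Thus $\delta p_1^2/(1-\delta p_1)\ge\gamma$, which implies $p_1(t)\ge\sqrt{\gamma/\delta}-\gamma$. At all other times $p_1$ increases by $1$. Hence
$$\liminf_tp_1(t)\ge\sqrt{\gamma/\delta}-\gamma .$$

Now consider the schedule that uses all weak sensors at odd times and cycles through the other coordinates at even times. Before a measurement, the variance of the first coordinate converges to the positive solution of $p=p/(1+k\delta p)+2$, which is at most $2+\sqrt{2/(k\delta)}$. Every other variance is eventually at most $2m+1/\rho$.

As $\delta\to0$, the ratio of the two bounds tends to $\sqrt{\gamma k/2}=\sqrt{m'/12}>\sqrt{m'}/4$. ∎

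These instances have $\kappa=1$, $\rho\le1$ and $\nu\le2$. Algorithm 1 with $s\ge n/k$ is therefore within an absolute constant of OPT on them.

*Remark 3:* For the full scan, the factor in (8) is $\mathcal O(\kappa(1+\nu))$ when $T\ge N$. Unless NP = RP, no polynomial-time algorithm achieves this with $(1+\nu)^{1-\epsilon}$ in place of $1+\nu$, for any fixed $\epsilon\in(0,1)$. This already follows at $T=N=1$ from an exact-cover reduction in the style of [20].

Given triples $\mathcal C_j\subseteq[m]$ with $m=3k$, let $\lambda=m^{\lceil1/\epsilon\rceil}$ and $Z=\mathbf 1\mathbf 1^\top+I/\lambda$. Take $A=0$, $\Sigma=Q=Z^2$ and $h_j=\lambda Z^{-1}\mathbf 1_{\mathcal C_j}$. Then $\kappa\le5$, $\nu=9\lambda^2$ and
$$P_t=Z\Big(I+\lambda^2\sum_{j\in S_t}\mathbf 1_{\mathcal C_j}\mathbf 1_{\mathcal C_j}^\top\Big)^{-1}Z .$$
An exact cover gives $\mathrm{Tr}P_t\le m^2/\lambda^2$. Any other choice leaves a coordinate uncovered and gives $\mathrm{Tr}P_t\ge m$. The gap $\nu/(9m)$ exceeds any constant multiple of $\nu^{1-\epsilon}$ for large $m$.

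## VI. Conclusion

We studied the long-run MSE of sensor schedules for Kalman filtering. Minimizing the present error can lose a factor of order $\sqrt m$. Scoring sensors by what they reveal about the past trajectory gives a guarantee governed by $\kappa$, $\rho$ and $\rho m/k$, and also by $\Gamma$ for random networks. With a full scan, this rule is asymptotically optimal for slowly drifting random walks.

The results do not cover unstable or time-varying dynamics, and $\kappa$ is large for lightly damped oscillations. Whether an equally cheap causal rule is near-optimal for those systems remains open.

## Appendix I: Proof of Proposition 1

Letting $z\to\infty$ gives $\kappa\ge1$, and the case $A=I$ is immediate. The constant $\kappa$ is the supremum over $|z|>1$ of the squared norm, in the metric $Q^{-1}$, of
$$\mathcal T(z)=\begin{bmatrix}(z-1)I\\ z(I-A)\end{bmatrix}(zI-A)^{-1}.$$
This function is constant on $\ker(I-A)$ and bounded on the stable invariant subspace. Under the stated spectral condition these subspaces span the whole space, so $\kappa<\infty$.

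If $AQ=QA^\top$, then $A$ is self-adjoint in this metric, and it suffices to consider one eigenvalue $a\in[0,1]$. For $|z|>1$ we have $|z|(1-a)\le|z|-a\le|z-a|$, and hence $|z-1|\le|z-a|+(1-a)\le2|z-a|$. Thus $\kappa\le5$.

## Appendix II: Proof of Lemma 1

We use the following identity. If a Gaussian path has precision quadratic form $\mathcal E$, then the trace of the covariance of its component at time $r$ is
$$\max_Z\{2\,\mathrm{Tr}Z_r-\mathcal E(Z)\},\tag{11}$$
where $Z$ ranges over matrix-valued paths and $\mathcal E$ is summed over columns.

*(a)* The matrix $P_t$ is monotone in $\Sigma$, so we may assume equality in (A2). Equivalently, the state is zero at time $1-N$ and is not observed before time $1$. On paths with $Z_{1-N}=0$, the forms for $P_t$ and $X_t$ are
$$\mathcal E=\sum_{r=2-N}^t\|Z_r-AZ_{r-1}\|_{Q^{-1}}^2+\sum_{r=1}^t\|Z_r\|_{F_r}^2,\qquad\widetilde{\mathcal E}=\sum_{r=2-N}^t\|Z_r-Z_{r-1}\|_{Q^{-1}}^2+\sum_{r=1}^t\|Z_r\|_{B_0+F_r}^2 .$$
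The causal map from $Z_r-AZ_{r-1}$ to $(Z_r-Z_{r-1},(I-A)Z_r)$ has transfer function $\mathcal T$. This function is analytic on $|z|>1$ and has norm at most $\sqrt\kappa$ there. Extend the input by zero after time $t$. Parseval's identity and $\kappa\ge1$ then give $\widetilde{\mathcal E}\le\kappa\mathcal E$. Now (11) gives the claim.

*(b)* Fix a schedule. Taking $z_j(H)=\Pr\{j\in S_t\mid H(t)=H\}$ shows that $B_0+\mathbb EF_t\in\mathcal B$. Hence $\bar B_T=B_0+\frac1T\sum_{t\le T}\mathbb EF_t$ lies in the bounded set $\mathcal B$. Pass to a subsequence along which $\mathrm{MSE}_T$ tends to its lower limit and $\bar B_T\to\bar B$.

For each $\lambda\in(0,1)$, mixing $\bar B_T$ for large $T$ with a positive definite element of $\mathcal B$ gives a positive definite $B\in\mathcal B$ with $B\succeq\lambda\bar B$. So $\Phi(\bar B)\ge\Phi^*$ by (2).

Fix a finitely supported $U$. For large $t$, the path $Z_r=U_{t-r}/2$ vanishes at time $1$, so the prior contributes nothing to (11). Moreover,
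$$\|Z_r-AZ_{r-1}\|_{Q^{-1}}^2\le2\|Z_r-Z_{r-1}\|_{Q^{-1}}^2+2\|Z_{r-1}\|_{B_0}^2 .$$
Therefore
$$\mathrm{Tr}P_t\ge\mathrm{Tr}\,U_0-\frac12\sum_\tau\big(\|U_\tau\|^2_{B_0+F_{t-\tau}}+\|U_\tau-U_{\tau+1}\|_{Q^{-1}}^2\big).$$
Take expectations and average over $t\le T$. Since $F_t$ is bounded, the time shifts contribute $\mathcal O(1/T)$. Passing to the limit and taking the supremum over $U$ gives $\liminf_T\mathrm{MSE}_T\ge\Phi(\bar B)/2$.

If $A=I$, use $Z_r=U_{t-r}$ instead. No factor $2$ is lost, and the bound is $\Phi(\bar B)$.

*(c)* Choose the subsequence for the average in (c), and use the two-sided path $Z_l=U_{|l-r|}/2$. For all but a bounded number of $r\le T$, it vanishes at times $1$ and $T+1$. For these $r$, (11) gives
$$\mathrm{Tr}\,\Pi_{r,T}\ge\mathrm{Tr}\,U_0-\frac12\sum_{\tau\ge0}\Big(\|U_\tau\|^2_{(F_{r-\tau}+F_{r+\tau})/2}+\|U_\tau-U_{\tau+1}\|_{Q^{-1}}^2\Big).$$
Averaging as in (b) gives the bound $\Phi(\bar B)/2\ge\Phi^*/2$, for any initial covariance.

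## Appendix III: Proof of Lemma 2

Let $D_t'=\langle\Lambda_t-I,\Delta_t\rangle=\sum_{r<t}\|L_{r,t}\|^2_{\Delta_t}$. By (3),
$$\sum_{t\le T}D_t'\le\sum_{t\le T}\mathrm{Tr}X_t\le W.\tag{12}$$

*(a)* Write $X=X_{t,i-1}$. Then $XC_{t,i}X=X-X(X_t^-)^{-1}X\preceq X$. Also
$$(X_t^--X)-XC_{t,i}X=(X_t^--X)(X_t^-)^{-1}(X_t^--X)\succeq0,$$
so $XC_{t,i}X\preceq\Delta_t$. Splitting $\Lambda_t=I+(\Lambda_t-I)$ gives $\langle C_{t,i},G_{t,i}\rangle\le\mathrm{Tr}X_{t,i-1}+D_t'$. By (12), $\sum\pi_i\langle C_{t,i},G_{t,i}\rangle\le2W$. Since $\sum_{t,i}\pi_i=T$, Cauchy–Schwarz proves (a).

*(b)* Summation by parts gives
$$\sum_ii^2\,\mathrm{Tr}(X_{t,i-1}-X_{t,i})=\sum_i(2i-1)\mathrm{Tr}X_{t,i-1}-k^2\,\mathrm{Tr}X_t .$$
The part $\Lambda_t-I$ contributes at most $k^2D_t'$ to $\sum_ii^2d_{t,i}$. Summing over $t$ and using (12), we get $\sum i^2d_{t,i}\le k(k+1)W$. Hence
$$\sum k^2\pi_i^2d_{t,i}\le4W.\tag{13}$$

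By (A1), $hh^\top\preceq\rho Q^{-1}$ for every measurement vector $h$. So (3) gives $\sum\omega_{t,i}\le\theta T\rho m=\theta Tk\nu$. By Minkowski's inequality,
$$\frac1k\sum(1+\sqrt{\omega_{t,i}})^2\le\theta T(1+\sqrt\nu)^2 .$$
Combining this with (7), (13) and Cauchy–Schwarz proves (b).

*(c)* Sensor $j$ is picked at most $T$ times. By (3), the values $\omega_{t,i}$ at those picks sum to at most $\theta T\,h_j^\top Qh_j\le\theta T\rho$. Hence
$$\sum g_{J_{t,i}}^2(1+\sqrt{\omega_{t,i}})^2\le\theta T(1+\sqrt\rho)^2\|g\|_2^2 .$$
Again (7), (13) and Cauchy–Schwarz finish the proof.

## Appendix IV: Proof of Lemma 3

*(a)* Rank the unselected sensors by score, breaking ties by index. Let $\mathcal A$ be the event that $R$ contains no sensor ranked above $j$. Outside $\mathcal A$, we have $a_{t,i}\ge h_j^\top G_{t,i}h_j$.

Given $\mathcal A$, the set $R$ is uniform among the subsets of its size that avoid the higher-ranked sensors. It contains $j$ with probability at least $s/n$, and in that case $J_{t,i}=j$. Thus, conditionally on the history,
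$$1\le\Pr(\mathcal A^c)+\frac ns\Pr(J_{t,i}=j).$$
Multiplying by $\sqrt{h_j^\top G_{t,i}h_j}$ proves (a).

*(b)* The $i$th block is independent of the history, so we treat $G=G_{t,i}$ as fixed. Let $\sigma_1,\dots,\sigma_n$ be the scores $h_j^\top Gh_j$ of a fresh copy of $H$. Let $\sigma'$ be the maximum of $s-1$ further independent scores, with $\sigma'=0$ if $s=1$. For any admissible $z$,
$$\sum_jz_j\sigma_j\le k\sigma'+\sum_j\sigma_j\mathbf 1\{\sigma_j>\sigma'\}.$$
Since $a_{t,i}$ is the maximum of $s$ independent scores, $\mathbb E\sigma'\le\mathbb E'a_{t,i}$. By symmetry, $\mathbb E[\sigma_j\mathbf 1\{\sigma_j>\sigma'\}]\le\mathbb E'a_{t,i}/s$. As $n/s\le2k$,
$$\langle B-B_0,G\rangle\le3k\,\mathbb E'a_{t,i}\le3k\Gamma\big(\mathbb E'\sqrt{a_{t,i}}\big)^2 .$$
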